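# Limits of TrimCaching: The Exact Exponential Base of Linear Relaxations for Parameter-sharing AI Model Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge servers can hold more AI models when common parameter blocks are stored only once. The TrimCaching framework of Qu et al. offers two placement algorithms for this setting. One traverses all $2^\beta$ combinations of the $\beta$ shared blocks and attains a constant approximation ratio. The other is greedy and guarantees only $1/\Gamma$, where $\Gamma$ is the largest number of models that fit. In this paper, we ask whether a method can have both a base below $2$ and a guarantee polynomially better than $1/\Gamma$. For linear programming relaxations whose constraints do not depend on the demand, we prove that it cannot, with no complexity assumption. More generally, let the server exceed its capacity by a factor $\alpha\ge1$. We show that the optimal exponential base of the relaxation size is exactly $b(\alpha)=1+(\alpha-1)^{\alpha-1}/\alpha^\alpha$, where $b(1)=2$. At this base, known covering families give gap $2$. At any smaller base, the gap exceeds $\Gamma^{1-\eta}$ for any fixed $\eta>0$, already for one server and a suitable library of polynomially many models. The bound also covers demand-independent lists of block combinations and pure dynamic programs. Finally, we show that base $2$ can be beaten if a loss polynomial in the library size is accepted.

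## I. Introduction

Running AI services on mobile devices requires fast model downloads, and hence copies of popular models close to the users. Edge storage is scarce, but fine-tuned models often have parameter blocks in common. Qu, Lin, Liu, Chen, and Huang [1] turned this observation into the TrimCaching problem: maximize the cache hit ratio when each server pays once for every block it stores.

Their two algorithms lie at opposite extremes. *TrimCaching Spec* visits the servers in turn. At each server, it traverses all $2^\beta$ combinations of the $\beta$ shared blocks and solves a knapsack problem for each, which gives ratio $(1-\epsilon)/2$. *TrimCaching Gen* is greedy and runs in polynomial time, but guarantees only $1/\Gamma$, where $\Gamma$ is the largest cardinality of a feasible placement.

The constant $1/2$ can be improved by known methods [2]. The more serious obstacle is the factor $2^\beta$, which confines Spec to libraries with very few shared blocks. One might hope to prune the combinations, reuse work through dynamic programming (DP), or replace the traversal by a linear program (LP). One might also accept a ratio such as $1/\sqrt\Gamma$, or provide some spare storage. How much do these concessions save?

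In this paper, we determine the answer for LPs that may be tailored arbitrarily to the library and capacity, with the demand entering only through the objective. This model also captures lists of combinations fixed in advance and pure DP. Let $I$ be the number of models, and let $\alpha\ge1$ be a fixed factor by which the capacity may be exceeded. We make three contributions.

1. We construct single-server libraries on which every such LP with at most $(b(\alpha)-\delta)^\beta$ inequalities has gap above $\Gamma/\beta^3$ (Theorem 1). Here $\delta>0$ is any small constant and $\beta$ is large. The gap can be made $\Gamma^{1-\eta}$ with $I=\beta^{O(1)}$, or $\Gamma/\mathrm{polylog}\,\Gamma$ with $I=2^{O(\sqrt\beta)}$.
2. We show that the base $b(\alpha)$ is attained with gap $2$ (Theorem 2). Thus the optimal base is the same for every target gap from $2$ to $2\Gamma^{1-\eta}$. For $\alpha=1$, it is the base $2$ of Spec.
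3. For every fixed $\nu\in(0,1)$, we give a list of $2^{(1-\nu/8)\beta}\mathrm{poly}(I,\beta)$ combinations that loses a factor $O(I^\nu\log I)$ without extra storage (Theorem 3). Hence the base-$2$ lower bound cannot hold for a gap that is a fixed power of $I$.

Section II discusses earlier work. Sections III and IV define the model and the size minimization problem. Section V proves the lower bound, Section VI proves the upper bounds, and Section VII concludes.

## II. Related Work

Content placement is a separable assignment problem. The method of Fleischer et al. [2] therefore turns an approximation scheme for one server into ratio $1-1/e-\epsilon$ for the network, but it retains the cost of the single-server step. With parameter sharing, that step is set-union knapsack, which contains densest $k$-subhypergraph [3], [4]. Conditional inapproximability is known already for graphs [5], and random graphs give polynomial gaps for specific relaxation hierarchies [6]. These results do not determine an exponential base in $\beta$. Moreover, the Exponential Time Hypothesis was recently refuted (see [7]), so a bound of $2^{\Omega(\beta)}$ can no longer be inherited from 3-SAT.

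The function $b(\alpha)$ is the base of the *approximate brute force* of Esmer et al. [8], [9], whose covering families we use for the upper bound. They prove it optimal for subset minimization when the solutions are hidden behind a membership oracle. In our setting the library is fully known, it has polynomial size, and a loss of almost $\Gamma$ in value is allowed in addition to the extra storage.

Lower bounds on LP size rest on the factorization theorem of Yannakakis [10] and its approximate version [11]. Weakly exponential bounds hold for approximating clique [12] and constraint satisfaction [13]. A recent preprint [14] obtains exponential bounds for linear and semidefinite formulations, including $2^{\Omega(m)}$ for knapsack polytopes with $m$ items. Kwan et al. [15] construct low-dimensional polytopes whose exact formulations need nearly as many inequalities as they have vertices. Jukna and Seiwert [16] prove approximation limits for pure DP. We know of no earlier result that determines the base for approximate formulations of set-union knapsack, with or without extra capacity.

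Our proof borrows two ideas. Treating the nonnegative factors as densities and discarding those with a large maximum follows Chan et al. [17]. The fact that a bounded density can bias only a few coordinates is a form of Chang's inequality [18]. The exact base comes from Propositions 2 and 4 below.

## III. Parameter-sharing Caching Model

### A. Network Scenario

We use the network of [1]. There are $M$ servers with capacities $Q_m$. A request is a hit if some server stores the requested model and can deliver it in time. The cache hit ratio is the normalized total probability of the hits.

Once the other placements are fixed, the gain from storing a set $P$ of models on one more server is linear: $u(P)=\sum_{i\in P}u_i$ with $u\ge0$. This is the sub-problem $\mathcal P2.1_m$ of [1], and we call $u$ the *demand*. With one server and one user with loose deadlines, every demand arises up to scaling. We therefore consider one server of capacity $Q$, and return to networks in Section VI.

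### B. Model Library

Write $[n]=\{1,\dots,n\}$. Model $i\in[I]$ consists of a set $S_i\subseteq[\beta]$ of shared blocks and of specific blocks with total size $s_i\ge0$. Sizes are integers, and each model fits on the server by itself. A *combination* is a set $C\subseteq[\beta]$, and $D(C)$ is its total size. Define
$$
\mathrm{size}(P)=D\Big(\bigcup_{i\in P}S_i\Big)+\sum_{i\in P}s_i,\qquad
\mathrm{OPT}_\alpha(u)=\max\{u(P):\mathrm{size}(P)\le\alpha Q\}.
$$
A placement $P$ is *feasible* if $\mathrm{size}(P)\le Q$. As in [1], $\Gamma$ is the largest cardinality of a feasible placement.

### C. Design Objective

A *relaxation* is a polyhedron $K\subseteq\mathbb R^I$ containing the indicator vector of every feasible placement. Its *size* is the least number of inequalities in a linear system whose projection is $K$. Auxiliary variables and equations are free. The relaxation may depend in any way on the library, $Q$, and $\alpha$, but not on $u$.

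Let $\mathrm{LP}_K(u)=\sup_{x\in K}\langle u,x\rangle$. The *$\alpha$-gap* of $K$ is the least $\rho$ such that
$$
\mathrm{LP}_K(u)\le\rho\,\mathrm{OPT}_\alpha(u)\qquad\text{for all }u\ge0.
$$
If rounding always recovers a $1/\rho$ fraction of the LP value within storage $\alpha Q$, then the $\alpha$-gap is at most $\rho$. The objective is to keep both size and gap small.

## IV. Relaxation Size Minimization Problem

### A. Problem Formulation

The relaxation $\{x\ge0:\sum_ix_i\le\Gamma\}$ has size $I+1$ and gap at most $\Gamma$, which matches the guarantee of TrimCaching Gen. We ask for the cost of any polynomial improvement.

For $\alpha\ge1$ and $\eta\in(0,1]$, let $b^*(\alpha,\eta)$ be the infimum of all $c\ge1$ such that every instance has a relaxation of size at most $c^\beta\,\mathrm{poly}(I)$ and $\alpha$-gap at most $2\Gamma^{1-\eta}$.

All entropies use natural logarithms. Let $h$ be the binary entropy function, and put
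$$
\psi(\alpha)=\alpha\,h(1/\alpha),\qquad b(\alpha)=1+e^{-\psi(\alpha)}=1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha},
$$
with $0^0=1$. We will prove that $b^*(\alpha,\eta)=b(\alpha)$.

### B. Problem Mapping

Two natural ways of accelerating TrimCaching Spec give rise to relaxations.

A *list* is a demand-independent family $\mathcal C$ of combinations with $D(C)\le\alpha Q$. For $C\in\mathcal C$, let $V_C(u)$ be the optimum of the knapsack problem whose items are the models with $S_i\subseteq C$, with sizes $s_i$ and capacity $\alpha Q-D(C)$. The value of the list is $V(u)=\max_{C\in\mathcal C}V_C(u)$. Spec uses the list of all combinations that fit.

A *pure DP* is a demand-independent circuit of binary $\max$ and $+$ gates on the inputs $0,u_1,\dots,u_I$. Its value $V(u)$ is its output.

A list or pure DP has *loss* $\rho$ if $\mathrm{OPT}_1(u)/\rho\le V(u)\le\mathrm{OPT}_\alpha(u)$ for all $u\ge0$.

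**Proposition 1.** *A list of length $n$ and loss $\rho$ gives a relaxation of size at most $(2I+2)n+I$ and $\alpha$-gap at most $2\rho$. A pure DP with $n$ gates and loss $\rho$ gives one of size at most $2n+I$ and $\alpha$-gap at most $\rho$.*

*Proof.* Suppose a nonempty polyhedron $K_0$ satisfies $\mathrm{OPT}_1(u)\le\rho\,\mathrm{LP}_{K_0}(u)$ for all $u\ge0$. Let $K=\{x:x\le\rho x'\text{ for some }x'\in K_0\}$. This needs $I$ more inequalities, and $\mathrm{LP}_K(u)=\rho\,\mathrm{LP}_{K_0}(u)$ for $u\ge0$. Every inequality $\langle u,x\rangle\le t$ valid for $K$ has $u\ge0$, so it holds at every feasible placement. Hence $K$ is a relaxation.

For a list, let $K_0$ be the convex hull of the $n$ fractional knapsack polytopes, with oversized items fixed to zero in each. Each polytope has at most $2I+1$ inequalities, so the disjunctive formulation [19] has at most $(2I+2)n$. An optimal vertex of a fractional knapsack has at most one fractional item. Thus $V\le\mathrm{LP}_{K_0}\le2V$.

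For a pure DP, introduce a variable for each gate. Require it to be at least the sum of its inputs at a $+$ gate, and at least each input at a $\max$ gate. The minimum of the output variable is $V(u)$. The dual LP has at most $2n$ sign constraints, and $u$ appears only in its objective. It therefore defines $K_0$ with $\mathrm{LP}_{K_0}=V$, as in [20]. ∎

## V. The Lower Bound: Libraries with Random Parameter Sharing

We will show that each inequality of a good relaxation is responsible for a small group of models, and that every combination must contain many models from one such group. We will also show that, in a random library, a small group can serve only a few combinations in this way. We establish the second fact first.

Fix $\alpha\ge1$ and $\delta\in(0,1)$. Choose $\sigma>0$ such that $b(\alpha)e^{-3\sigma}>\max\{1,b(\alpha)-\delta\}$. All shared blocks have size $1$, and there are no specific blocks. Set
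$$
\kappa_0=\frac1{1+e^{\psi(\alpha)}},\qquad Q=\lfloor\kappa_0\beta\rfloor,\qquad \kappa=\frac Q\beta,\qquad \Lambda=e^{Q\psi(\alpha)+\sigma\beta}.
$$
Since $h(\kappa_0)=\kappa_0\psi(\alpha)+\ln b(\alpha)$, Stirling's formula gives
$$
\binom\beta Q=e^{Q\psi(\alpha)}\,b(\alpha)^\beta\,e^{o(\beta)}.\tag{1}
$$

A *$Q$-set* is a subset of $[\beta]$ with $Q$ elements, and a *word* is an element of $[\beta]^w$. Throughout this section, $w=w(\beta)=o(\beta)$ is a positive integer and $\beta$ is sufficiently large. Implicit constants may depend on $\alpha$ and $\delta$.

### A. An Entropy Bound for Sets of Words

**Proposition 2.** *There is a constant $\theta=\theta(\alpha,\sigma)\in(0,1/2]$ with the following property. If $B\subseteq[\beta]^w$ and $|B|\le(e^\theta\alpha Q)^w$, then at most $\Lambda$ of the $Q$-sets $X$ satisfy $|B\cap X^w|\ge(e^{-\theta}Q)^w$.*

*Proof.* Assume such sets exist. Let $X$ be uniform among them, and let $v$ be uniform in $B\cap X^w$. We must show that $H(X)\le\ln\Lambda$. By assumption,
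$$
H(v)\le w(\ln(\alpha Q)+\theta),\qquad H(v\mid X)\ge w(\ln Q-\theta).
$$
Choose $r\in[w]$ uniformly and independently. Let $J$ be the $r$-th letter of $v$, and let $Z$ consist of $r$ and the preceding letters. The chain rule gives
$$
H(J\mid Z)\le\ln(\alpha Q)+\theta,\qquad H(J\mid X,Z)\ge\ln Q-\theta.\tag{2}
$$
Since $Z$ is a function of $(r,v)$,
$$
H(X)-H(X\mid Z)\le H(v)-H(v\mid X)\le w(\ln\alpha+2\theta)=o(\beta).\tag{3}
$$

We next replace $J$ by an exactly uniform element of $X$. By (2), the conditional law of $J$ given $(X,Z)$ has average divergence at most $\theta$ from the uniform law on $X$. Pinsker's inequality and maximal coupling give a variable $J'$, uniform on $X$ given $(X,Z)$, with
$$
\tau:=\Pr[J\ne J']\le\sqrt{\theta/2}.
$$
Let $H_0$ and $H_1$ be the entropies of $J$ given $Z$, conditioned on $J=J'$ and on $J\ne J'$, respectively. Conditioning on which event occurs yields
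$$
\begin{aligned}
H(J'\mid Z)&\le h(\tau)+(1-\tau)H_0+\tau\ln\beta,\\
H(J\mid Z)&\ge(1-\tau)H_0+\tau H_1,\\
H(J\mid X,Z)&\le h(\tau)+(1-\tau)\ln Q+\tau H_1.
\end{aligned}
$$
The last line and (2) give $\tau H_1\ge\tau\ln Q-\theta-h(\tau)$. The first two lines then give
$$
H(J'\mid Z)\le\ln(\alpha Q)+\zeta,\qquad \zeta=2\theta+2h(\tau)+\tau\ln(1/\kappa).\tag{4}
$$
Here $\zeta\to0$ as $\theta\to0$, uniformly in $B$, $w$, and large $\beta$.

Let $\pi_j=\Pr[j\in X\mid Z]$. Then $\Pr[J'=j\mid Z]=\pi_j/Q$, so (4) says that $\mathbb E\ln(1/\pi_{J'})\le\ln\alpha+\zeta$. Expanding $\ln(1-e^{-t})$ shows that
$$
\Psi(t):=e^t\,h(e^{-t})=t+1-\sum_{k\ge1}\frac{e^{-kt}}{k(k+1)}.
$$
Hence $\Psi$ is continuous, increasing, and concave on $[0,\infty)$. Subadditivity of entropy and Jensen's inequality give
$$
H(X\mid Z)\le\mathbb E\sum_jh(\pi_j)=Q\,\mathbb E\,\Psi\big(\ln(1/\pi_{J'})\big)\le Q\,\Psi(\ln\alpha+\zeta).
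$$
Since $\Psi(\ln\alpha)=\psi(\alpha)$, the right side is at most $Q\psi(\alpha)+\sigma\beta/2$ for small enough $\theta$. Adding (3) completes the proof. ∎

### B. The Random Library and Its Groups of Models

Fix this $\theta$ and put $\gamma=\theta/5$. From now on, assume also that $w\ge(4/\gamma)\ln\beta$. Define
$$
N=e^{\gamma w},\qquad I=\lfloor N\kappa^{-w}\rfloor.
$$
Then $\beta^4\le N=e^{o(\beta)}$ and $N-1\le I\kappa^w\le N$.

Draw $I$ independent uniform words $v_1,\dots,v_I$, and let $S_i$ be the set of letters of $v_i$. For $Y\subseteq[\beta]$, let $E(Y)=\{i:S_i\subseteq Y\}$ be the set of models that can be built from $Y$.

**Proposition 3.** *With probability $1-o(1)$, the library has the following properties.*

1. *The sets $S_i$ are distinct, and each block belongs to at least two of them.*
2. *Every $Q$-set $X$ has $N/2\le|E(X)|\le2N$. Every $Y$ with $|Y|\le\alpha Q$ has $|E(Y)|\le2\alpha^wN$.*
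3. *For every $\ell\ge1$ and all $Q$-sets $X_1,\dots,X_{2\ell}$, the set*
$$
\Omega=\Big(\bigcup_{a\le\ell}X_a^w\Big)\cap\Big(\bigcup_{a>\ell}X_a^w\Big)
$$
*satisfies $|\{i:v_i\in\Omega\}|\le2I|\Omega|/\beta^w+2\ell\beta$.*

*Proof.* Two given models coincide with probability at most $(w/\beta)^w$. Since $I=e^{O(w)}$ and $w=o(\beta)$, we have $I^2(w/\beta)^w=o(1)$. The number of models containing a given block is binomial with mean at least $I/\beta\ge\beta^3$. Chernoff and union bounds give property 1.

The variable $|E(Y)|$ is binomial with mean $I(|Y|/\beta)^w$. By Chernoff's bound, each requirement of property 2 fails with probability at most $e^{-cN}$ for a constant $c>0$. There are only $2^\beta$ sets.

A binomial variable $T$ with mean $\mu$ has $\mathbb Ee^T\le e^{(e-1)\mu}$, so $\Pr[T>2\mu+t]\le e^{-t}$. For each $\ell$ there are at most $4^{\ell\beta}$ sequences of sets. Property 3 therefore fails with probability at most $\sum_{\ell\ge1}(4/e^2)^{\ell\beta}=o(1)$. ∎

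Fix a library with these properties. It has exactly $\beta$ shared blocks, and $N/2\le\Gamma\le2N$.

Proposition 2 does not apply directly to a group of models, because the library contains only a tiny fraction of the words in each $X^w$. Property 3 lets us transfer the bound, even to groups chosen after the library is known.

**Proposition 4.** *Let $A\subseteq[I]$ with $|A|\le\alpha^wN^4$. At most $\Lambda e^{\sigma\beta}$ of the $Q$-sets $X$ satisfy $|A\cap E(X)|\ge\beta^2/20$.*

*Proof.* Suppose there are more, and let $X$ be uniform among them. For a word $v$, put $q(v)=\Pr[v\in X^w]$. Then
$$
\sum_vq(v)=Q^w,\qquad \sum_{i\in A}q(v_i)\ge\beta^2/20.\tag{5}
$$
Let $B=\{v:q(v)\ge\alpha^{-w}N^{-5}\}$. As $N^5=e^{\theta w}$, we have $|B|\le(e^\theta\alpha Q)^w$. By Proposition 2, the event $|B\cap X^w|\ge Q^wN^{-5}$ has probability at most $e^{-\sigma\beta}$. Hence
$$
\sum_{v\in B}q(v)=\mathbb E|B\cap X^w|\le Q^w(N^{-5}+e^{-\sigma\beta})\le Q^w/N.\tag{6}
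$$

Fix a positive integer $\ell\le2|A|$, and form $\Omega$ from $2\ell$ independent copies of $X$. Then
$$
\Pr[v\in\Omega]=\big(1-(1-q(v))^\ell\big)^2\le\min\{\ell q(v),\ \ell^2q(v)^2\}.
$$
For $v\notin B$ we have $\ell q(v)\le2/N$. Together with (5) and (6), this gives $\mathbb E|\Omega|\le3\ell Q^w/N$. Property 3 holds for every outcome, so
$$
\mathbb E\,|\{i:v_i\in\Omega\}|\le6\ell I\kappa^w/N+2\ell\beta\le3\ell\beta.
$$
On the other hand, if $q(v_i)\ge1/\ell$, then $\Pr[v_i\in\Omega]\ge(1-1/e)^2>1/3$. Therefore
$$
|\{i:q(v_i)\ge1/\ell\}|\le9\ell\beta\qquad\text{for all }\ell\le2|A|.\tag{7}
$$

The models of $A$ with $q(v_i)<1/|A|$ contribute at most $1$ to the second sum in (5). Every other model of $A$ has $1/\ell\le q(v_i)\le2/\ell$ for some power of two $\ell\in[2,2|A|]$. By (7),
$$
\sum_{i\in A}q(v_i)\le1+18\beta\log_2(2|A|)=O(\beta w)=o(\beta^2).
$$
This contradicts (5). ∎

### C. From a Relaxation to Groups of Models

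**Proposition 5.** *Suppose a relaxation $K$ of this library has size $R\le2^\beta$ and $\alpha$-gap at most $\Gamma/\beta^3$. Then there are at most $R+1$ sets $A_z\subseteq[I]$, each of cardinality at most $\alpha^wN^4$, such that every $Q$-set $X$ has $|A_z\cap E(X)|\ge\beta^2/20$ for some $z$.*

*Proof.* **A random demand.** Let $G\subseteq[I]$ contain each model independently with probability $p=1/(2\alpha^wN)$. All expectations in this proof are over $G$. Call $G$ *good* if $\mathrm{OPT}_\alpha(\mathbf 1_G)\le\beta$.

If $|Y|\le\alpha Q$, then $p|E(Y)|\le1$, so $\Pr[|G\cap E(Y)|\ge\beta]\le1/\beta!$. Since $p/N=e^{-O(w)}$,
$$
\Pr[G\text{ is not good}]\le2^\beta/\beta!\le p/(64N).\tag{8}
$$
For good $G$, the gap assumption gives $\mathrm{LP}_K(\mathbf 1_G)\le L:=2N/\beta^2$.

**Factorization.** For each $Q$-set $X$, lift the feasible vector $\mathbf 1_{E(X)}$ to the linear system defining $K$. Let $c_z(X)\ge0$ be its slack in inequality $z\in[R]$, and put $c_0(X)=1$. For each good $G$, LP duality gives multipliers $a_z(G)\ge0$ with
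$$
L-|G\cap E(X)|=\sum_{z=0}^Ra_z(G)\,c_z(X)\qquad\text{for all }X.\tag{9}
$$
Set $a_z(G)=0$ when $G$ is not good. Discard the indices with $a_z\equiv0$. Rescale each remaining pair $a_z,c_z$, preserving its product, so that $\mathbb Ea_z=1$. Then (9) implies
$$
\sum_zc_z(X)\le L,\qquad a_z(G)\,c_z(X)\le L.\tag{10}
$$
Define
$$
y_z(i)=\frac{\mathbb E[a_z(G)\mathbf 1_{\{i\in G\}}]}p,\qquad
\Delta_z(X)=\sum_{i\in E(X)}(1-y_z(i)),\qquad
A_z=\Big\{i:y_z(i)\le1-\frac1N\Big\}.
$$
Since $y_z\ge0$ and $|E(X)|\le2N$,
$$
\Delta_z(X)\le2N,\qquad \Delta_z(X)\le|A_z\cap E(X)|+2.\tag{11}
$$

**Every $Q$-set is served.** Fix $X$. Put $f=|G\cap E(X)|$ and $\mu=\mathbb Ef$. Then $\mathbb E[a_z(G)(\mu-f)]=p\Delta_z(X)$, and
$$
\mathbb E[(\mu-f)(L-f)]=\operatorname{Var}f=p(1-p)|E(X)|\ge pN/4.
$$
Always $|(\mu-f)(L-f)|\le4N^2$. By (8), the sets $G$ that are not good contribute at most $pN/16$ to this expectation. Multiplying (9) by $\mu-f$ and averaging therefore gives
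$$
\sum_zc_z(X)\Delta_z(X)\ge3N/16.
$$
By (11), the indices with $c_z(X)<1/(32(R+1))$ contribute at most $N/16$. The others contribute at least $N/8$. By (10), some $z$ thus satisfies
$$
c_z(X)\ge\frac1{32(R+1)},\qquad \Delta_z(X)\ge\frac N{8L}=\frac{\beta^2}{16}.
$$
For this $z$, (11) gives $|A_z\cap E(X)|\ge\beta^2/20$. Also, (10) gives $a_z(G)\le W:=32L(R+1)$ for all $G$. We keep only the indices with $a_z\le W$.

**The groups are small.** Take a kept index $z$, and put $n=|A_z|$ and $\lambda=1/N$. Under the probability density $a_z$, the mean of $|G\cap A_z|$ is at most $pn(1-\lambda)$. By Jensen's inequality,
$$
e^{-\lambda pn(1-\lambda)}\le\mathbb E\big[a_z(G)e^{-\lambda|G\cap A_z|}\big]\le W\big(1-p(1-e^{-\lambda})\big)^n\le We^{-pn(\lambda-\lambda^2/2)}.
$$
Thus $pn\lambda^2/2\le\ln W$, that is, $n\le4\alpha^wN^3\ln W$. Since $\ln W=O(\beta)$ and $N\ge\beta^4$, we get $n\le\alpha^wN^4$. ∎

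**Theorem 1.** *For every $\alpha\ge1$ and $\delta\in(0,1)$, there is $\gamma>0$ such that the following holds. Let $w=w(\beta)$ be an integer with $(4/\gamma)\ln\beta\le w=o(\beta)$. For all large $\beta$, there is a single-server instance with $\beta$ unit-size shared blocks, $I=e^{\Theta(w)}$ models of at most $w$ blocks each, and $\Gamma=\Theta(e^{\gamma w})$, on which every relaxation of size at most $(b(\alpha)-\delta)^\beta$ has $\alpha$-gap greater than $\Gamma/\beta^3$.*

*Proof.* Take the library above. Suppose a relaxation of size $R\le(b(\alpha)-\delta)^\beta\le2^\beta$ has $\alpha$-gap at most $\Gamma/\beta^3$. Propositions 4 and 5 give $\binom\beta Q\le(R+1)\Lambda e^{\sigma\beta}$. By (1),
$$
R+1\ge b(\alpha)^\beta e^{-2\sigma\beta-o(\beta)}.
$$
For large $\beta$, this contradicts the choice of $\sigma$. ∎

For any fixed $\eta>0$, taking $w=\lceil c\ln\beta\rceil$ with a large constant $c$ gives $I=\beta^{O(1)}$ and gap above $\Gamma^{1-\eta}$. Taking $w=\lceil\sqrt\beta\rceil$ gives gap $\Gamma/O(\log^6\Gamma)$.

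By Proposition 1, on these libraries every list or pure DP with loss at most $\Gamma/(2\beta^3)$ has at least $((b(\alpha)-\delta)^\beta-I)/(2I+2)$ entries or gates.

## VI. The Upper Bounds: Arbitrary Parameter Sharing

We now allow arbitrary libraries and block sizes. Both upper bounds are lists, and the successive greedy method of [1] extends them to networks.

**Proposition 6.** *Suppose each server has a list of loss $\rho$, and let $\epsilon\in(0,1)$. One can find a placement within capacities $\alpha Q_m$ whose hit ratio is at least $(1-\epsilon)/(1+\rho)$ times the optimum for capacities $Q_m$. The running time is the total list length times a polynomial in the input size and $1/\epsilon$.*

*Proof.* Visit the servers in order. At each server, use the demand of the requests that are still unserved. Solve every listed knapsack problem within a factor $1-\epsilon$, and keep the best solution. Let $U_m$ be its gain, and let $U=\sum_mU_m$.

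Consider the requests that an optimal solution serves from server $m$ and that we never serve. They were unserved at step $m$, so their total weight is at most $\rho U_m/(1-\epsilon)$. The optimum is therefore at most $U+\rho U/(1-\epsilon)$. ∎

### A. The Matching Base

We use Lemma 4.2 of Esmer et al. [9]. For fixed $\alpha>1$ and any weights in $\mathbb N$ on $\beta$ elements, it constructs a family of at most $b(\alpha)^{\beta+o(\beta)}$ subsets, within the same time bound. Every subset $Y$ is contained in a member of weight at most $\alpha$ times that of $Y$.

**Theorem 2.** *Fix $\alpha\ge1$. Every instance has a relaxation of size $b(\alpha)^{\beta+o(\beta)}\cdot O(I)$ and $\alpha$-gap at most $2$. Moreover, $b^*(\alpha,\eta)=b(\alpha)$ for every $\eta\in(0,1]$.*

*Proof.* For $\alpha=1$, take all combinations. For $\alpha>1$, take the family above with the block sizes as weights. Keep the members with $D(C)\le\alpha Q$.

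Let $P$ be feasible, with set of shared blocks $Y$. Some member $C\supseteq Y$ has $D(C)\le\alpha D(Y)$, and hence $D(C)+\sum_{i\in P}s_i\le\alpha Q$. So the list has loss $1$. Proposition 1 gives the relaxation, and $b^*(\alpha,\eta)\le b(\alpha)$ follows.

Conversely, let $1\le c<b(\alpha)$ and choose $\delta\in(0,1)$ with $c<b(\alpha)-\delta$. Apply Theorem 1 with $w=\lceil4\ln\beta/(\gamma\eta)\rceil$. Then $I=\beta^{O(1)}$, so $c^\beta\mathrm{poly}(I)\le(b(\alpha)-\delta)^\beta$ for large $\beta$. Also $\Gamma^\eta\ge\beta^4/2\ge2\beta^3$. Every relaxation of that size therefore has $\alpha$-gap greater than $2\Gamma^{1-\eta}$. ∎

The table shows how the optimal base falls with spare storage.

| Storage factor $\alpha$ | 1 | 1.1 | 1.2 | 1.5 | 2 |
|---|---|---|---|---|---|
| Optimal base $b(\alpha)$, rounded | 2 | 1.715 | 1.582 | 1.385 | 1.25 |

### B. A Smaller Base for a Polynomial Loss

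In Theorem 1, $\Gamma$ is a power of $I$ whose exponent depends on $\delta$. For $\alpha=1$, this dependence is necessary. The proof adapts the idea of width reduction from satisfiability algorithms [21].

**Theorem 3.** *Fix $\nu\in(0,1)$ and let $\alpha=1$. Every instance with $I\ge2$ has a list of length $2^{(1-\nu/8)\beta}\mathrm{poly}(I,\beta)$ and loss $\rho=\lceil I^\nu\ln(2I)\rceil$. The list can be built in expected time of the same order.*

*Proof.* Put $k=2\log_2I$. Call model $i$ *narrow* for a set $Y$ if $|S_i\setminus Y|\le k$. A *seed* is any set obtained from $\emptyset$ by repeatedly adding the blocks of a model that is not narrow for the current set. A seed with $t$ blocks takes at most $t/k$ steps. So there are at most $2I^{t/k}=2\cdot2^{t/2}$ ways to build one.

Consider a seed $Y$ with $t$ blocks, and let $n=\beta-t$. If $n<2k$, list all supersets of $Y$, of which there are at most $I^4$. Otherwise, draw a uniformly random set $T$ of $\lfloor\nu n/8\rfloor$ blocks outside $Y$. A given narrow model avoids $T$ with probability at least
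$$
(1-\nu/4)^k\ge4^{-\nu k/4}=I^{-\nu}.
$$
Draw $\rho$ such sets independently. With probability at least $1/2$, every narrow model avoids one of them. Repeat until this holds. For each of the $\rho$ sets $T$, list all $C$ with $Y\subseteq C\subseteq[\beta]\setminus T$.

Each seed contributes at most $I^4+2\rho\,2^{(1-\nu/8)(\beta-t)}$ entries. Since $1/2\le1-\nu/8$, summing over the seeds gives the claimed length and time. Finally, discard the entries with $D(C)>Q$.

Now take an optimal placement, with set of shared blocks $Y^*$. Grow a seed $Y\subseteq Y^*$ from its models until all of them are narrow. If $n<2k$, then $Y^*$ is listed. Otherwise, one of the $\rho$ sets $T$ is avoided by models carrying at least a $1/\rho$ fraction of the optimal value. These models form a feasible knapsack solution for the listed combination $Y^*\setminus T$. ∎

## VII. Conclusions

We determined how far the traversal in TrimCaching can be shortened by demand-independent linear relaxations. Without spare storage, any base below $2$ forces a worst-case gap almost as large as the greedy bound $\Gamma$. With storage factor $\alpha$, the same transition occurs exactly at base $b(\alpha)$. The lower bound extends to fixed lists of combinations and to pure DP.

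The result does not cover semidefinite relaxations or arbitrary algorithms, such as a search that adapts to the demand. The hard libraries also share blocks in an unstructured way, so the bound does not apply to special families such as those obtained only by freezing bottom layers. Whether an unrestricted algorithm can attain a constant ratio in time $(2-\delta)^\beta$ times a polynomial remains open.
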